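\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Equilibration of the Q2R Ising dynamics on Bethe lattices of large degree -- a proof based on conserved correlation information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

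\begin{abstract}
We consider Q2R, the deterministic, reversible and energy-conserving Ising automaton, on the regular tree of even degree $q$, started from independent spins with magnetisation $m$. For $q\ge4$ the rule is nonlinear and the Ising model has a phase transition. We prove that, for all sufficiently large $q$ and all $m^2\le1/(q-1)$, the spin distribution converges to the Ising Gibbs measure of the same energy along a set of times of density one. This covers all temperatures from infinity down to and including the critical one. If $m^2\le K/q$ and $q$ is large in terms of $K$, the distribution approaches, in the same sense, a set of at most three homogeneous Gibbs measures. The scale $1/q$ is correct up to a logarithm: for large $q$, equilibration fails when $100\log q/q\le m^2\le1/4$. The proof derives a form of molecular chaos from the conservation of correlation information. It uses no exact solution, heat bath, noise or scaling limit.
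\end{abstract}

\section{Introduction}

A reversible dynamics never forgets its initial state. Statistical mechanics nevertheless predicts that, after a long time, local observations are described by a Gibbs distribution which remembers only the energy. Can this prediction be derived for an isolated spin system whose equations of motion we cannot solve?

A natural test case is the Q2R automaton \cite{Vichniac,Pomeau}. It updates the two sublattices of an Ising model in turn, and flips a spin exactly when the flip costs no energy. Lindgren and Olbrich \cite{LO} solved it on the line, starting from independent biased spins. They showed that the local statistics become those of the Ising chain, while the conserved correlation information moves out to ever longer distances. On the line, however, the rule is addition modulo 2, and the domain walls move freely.

Here we keep the rule and the initial state, and replace the line by the regular tree of large even degree, the Bethe lattice. The rule is then nonlinear and there is a phase transition. We prove that the system approaches Gibbs equilibrium, along a set of times of density one, if the initial magnetisation is at most of order $q^{-1/2}$. This range extends from infinite temperature into the ordered phase.

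The mechanism has three parts. (i) The total correlation information is finite and conserved, so at typical late times almost none of it sits at a given large distance. The neighbours of a site are therefore independent, given its past light cone. (ii) The randomness left in these neighbours does not die out, and it can be used to change one of them without the other branches of the tree noticing. (iii) Two such changes directed forward in time and two directed backward in time compose to a single energy-conserving spin flip. Late-time states are invariant under these flips, and this forces them to be Gibbs measures.

In \cite{KT}, Kari and Taati asked for physically relevant automata that randomise subject to their conservation laws, and \cite{Taati} discusses the conjecture that Q2R does so on the square lattice. Rigorous randomisation results have mainly concerned algebraic rules and convergence to the uniform state \cite{Miyamoto,Lind,HST}, including recent work on Clifford automata \cite{KR}. Relaxation and transport with conserved quantities have been computed in solvable automata \cite{LO,MKP}. We know of no earlier proof of equilibration for Q2R in a setting where the rule is nonlinear. The conjecture for the square lattice remains open.

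We borrow several ideas. The entropy density that we use is the tree version of Bowen's $f$-invariant \cite{Bowen}. We use two known inequalities for local functions of independent variables on trees \cite{BS,BSV}. The sufficient statistic in Section~\ref{sec:free} is a spatial version of the causal states of \cite{CY}. The loop of four changes is modelled on the accessibility arguments of smooth ergodic theory \cite{PS}.

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:evolution} analyses the time evolution and establishes (i) and (ii). Section~\ref{sec:equilibrium} proves (iii) and identifies the limit. Section~\ref{sec:discussion} discusses what is left open.

\section{Q2R -- reversible Ising dynamics on the Bethe lattice}
\label{sec:model}

Let $\T$ be the infinite tree in which every vertex has $q$ neighbours, with $q\ge4$ even, and let $d$ be the graph distance. Its two sublattices are $V_0$ and $V_1$, and we write $V_t=V_{t\bmod2}$. Let $\Gamma$ be the group of automorphisms that preserve the sublattices. For neighbours $v\sim x$, the \emph{half-tree} $U(v\to x)$ is the component of $v$ when the edge between them is removed. Within it, $x$ is the parent of $v$, and the other neighbours of $v$ are its children.

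Each vertex carries a spin $s_v=\pm1$, and each edge has energy $-s_us_v$. The field at $v$ is $\phi_v=\sum_{y\sim v}s_y$. A flip of $s_v$ is \emph{legal} if $\phi_v=0$. Let $\Phi_t$ be the involution that performs all legal flips in $V_t$. The Q2R dynamics is
\begin{equation}
s(t)=\Phi_t\,s(t-1). \label{rule}
\end{equation}
Note that $\phi_v(t)=\phi_v(t-1)$ for $v\in V_t$. A solution of Eq.~(\ref{rule}) for all $t\in\mathbb Z$ is a \emph{history}. If $s(t)$ is a history, so is its time reversal $s(-t-1)$.

At time $0$ the spins are independent with mean $m$. We write $\mu_t$ for the law of $s(t)$. Convergence of measures means convergence of the probabilities of all finite patterns. Step $t$ leaves $s_v\phi_v$ unchanged for $v\in V_t$, so the energy is conserved: $\mu_t(s_us_v)=m^2$ for all $t$ and all $u\sim v$.

We recall the homogeneous equilibrium states \cite[Ch.~12]{Georgii}. For $\beta\ge0$ put $\theta=\tanh\beta$ and $g(\lambda)=\operatorname{artanh}(\theta\tanh\lambda)$. Every solution of $\lambda=(q-1)g(\lambda)$ gives a Gibbs measure $\nu_{\beta,\lambda}$. It is the Markov chain on $\T$ whose edge marginal is proportional to $\exp(\beta s_us_v+\lambda s_u+\lambda s_v)$, so that
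\[
\nu_{\beta,\lambda}(s_us_v)=\frac{\theta+\tanh^2\lambda}{1+\theta\tanh^2\lambda}\ \ge\ \theta .
\]
For $\theta\le1/(q-1)$ the only Gibbs measure is $\nu_{\beta,0}$. For larger $\theta$ there are also two magnetised solutions $\pm\lambda(\beta)$, with $\lambda(\beta)$ increasing. Let $\Eq(m)$ be the set of these chains with $\nu_{\beta,\lambda}(s_us_v)=m^2$. It has one element if $m^2\le1/(q-1)$, and at most three otherwise.

\begin{theorem} \label{thm:main}
For every $K\ge2$ there is a $q_0$ with the following property. If $q\ge q_0$ is even and $m^2\le K/q$, then there is a set $J\subset\mathbb N$ of density one such that all limit points of $\mu_t$, as $t\to\infty$ in $J$, belong to $\Eq(m)$. In particular, if $m^2\le1/(q-1)$, then
\[
\lim_{t\to\infty,\ t\in J}\mu_t=\nu_{\beta,0},\qquad\tanh\beta=m^2 .
\]
\end{theorem}

Some restriction on $m$ is necessary.

\begin{theorem} \label{thm:frozen}
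If $q$ is even and sufficiently large, and $100\log q/q\le m^2\le1/4$, then no limit point of $\mu_t$ is a Gibbs measure of the zero-field Ising model, for any real $\beta$.
\end{theorem}

\section{Analysis of the evolution from independent spins}
\label{sec:evolution}

\subsection{Correlation information on a tree}

Consider a $\Gamma$-invariant measure and an edge $u\sim v$. Let $X_v^r$ be the spins in the ball $B_r(v)$, and let $Y^r$ be the spins in $B_r(u)\cap B_r(v)$. Thus $Y^0$ is empty and $Y^{r+1}=(X_u^r,X_v^r)$. With $H$ denoting entropy and $I$ mutual information, define
\begin{align*}
I_r&=I(X_u^r;X_v^r\mid Y^r)=H(X_u^r)+H(X_v^r)-H(Y^r)-H(Y^{r+1}),\\
T_r(v)&=\sum_{y\sim v}H(X_y^r\mid X_v^r)-H(X_v^{r+1}\mid X_v^r)
=qH(Y^{r+1})-(q-1)H(X_v^r)-H(X_v^{r+1}).
\end{align*}
Both are non-negative. The second is the relative entropy of the law of $X_v^{r+1}$ with respect to the law in which the $X_y^r$ are made independent given $X_v^r$. The \emph{correlation informations} are
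\[
k_0=\log2-\tfrac12\big(H(s_u)+H(s_v)\big),\qquad
k_{2r+1}=\tfrac q2I_r,\qquad
k_{2r+2}=\tfrac12\big(T_r(u)+T_r(v)\big).
\]
They play the role of the block quantities in \cite{LO}. The estimates $h_n=\log2-\sum_{i\le n}k_i$ decrease to a limit $h$, the \emph{entropy density}. The next statement is a special case of the invariance principle of \cite{Bowen}, adapted to two sublattices.

\begin{proposition} \label{prop:budget}
For all $t$, the correlation informations of $\mu_t$ satisfy
\[
\sum_{n\ge0}k_n(t)=\iota(m)\le m^2,\qquad\text{where }\ \iota(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).
\]
\end{proposition}

\begin{proof}
At $t=0$ only $k_0=\iota(m)$ can be non-zero, so we must show that $h$ is conserved. Summing the definitions gives
\[
h_{2r+1}-\tfrac12T_r(v)=\tfrac12\big(H(X_v^{r+1})-(q-1)H(X_u^r)\big).
\]
The left side lies between $h_{2r+2}$ and $h_{2r+1}$, and so tends to $h$. The outermost vertices of $B_{r+1}(v)$ and of $B_r(u)$ belong to the same sublattice. For every second $r$ this sublattice is not updated by $\Phi_t$. Then $\Phi_t$ permutes the configurations of each ball, and the right side is unchanged.
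\end{proof}

\subsection{Late-time histories}

Until the end of Section~\ref{sec:gibbs} we assume $m^2\le K/q$. The letters $c$ and $C$ denote positive constants depending only on $K$, and $q$ is large in terms of $K$.

Let $\Pi$ be any subsequential limit of $n^{-1}\sum_{t<n}\delta_{\mu_{2t}}$. It is a probability distribution on the set of limit points of $(\mu_{2t})$, and it is invariant under the two-step dynamics. We shall prove that
\begin{equation}
\Pi\text{-almost every }\nu\text{ belongs to }\Eq(m). \label{goal}
\end{equation}
Given $\nu$, let $\PP$ be the law of the history with $s(0)\sim\nu$. From now on $k_n(t)$ refers to this history. A family $(\zeta_v)$ of measurable functions of the history is \emph{equivariant} if $\zeta_{\gamma v}(\gamma s)=\zeta_v(s)$ almost surely for every $\gamma\in\Gamma$. An \emph{invariant set} is a random subset of one sublattice with an equivariant indicator. Its \emph{density} is the probability that it contains a given vertex of that sublattice.

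For $\Pi$-almost every $\nu$ the following four properties hold.

\medskip\noindent
(H1) \emph{For all $t\in\mathbb Z$, $\sum_nk_n(t)\le K/q$ and $\E[s_u(t)s_v(t)]=m^2$ for $u\sim v$.} This follows from Proposition~\ref{prop:budget}, since each $k_n$ is continuous in the measure.

\medskip\noindent
(H2) \emph{For all integers $a\ge0$ and $b$, $k_{2r+a}(b\pm r)\to0$ as $r\to\infty$.} By invariance of $\Pi$, the $\Pi$-mean of $\sum_rk_{2r+a}(b\pm r)$ is at most that of $\sum_n(k_n(0)+k_n(1))$, which is finite.

\medskip\noindent
(H3) \emph{Equivariant families satisfy}
\begin{align}
q\,I(\zeta_u;\zeta_v)&\le2H(\zeta_u)+2H(\zeta_v)&&(u\sim v,\ \zeta\text{ binary}),\label{edge}\\
\Var\sum_{y\sim v}\zeta_y&\le4q\Var\zeta_u&&(u\sim v,\ \zeta\text{ bounded}).\label{spectral}
\end{align}
Suppose that $Z$ is obtained from independent, identically distributed labels by one automorphism-equivariant rule. If $Z$ takes finitely many values, then $\frac q2H(Z_u,Z_v)\ge(q-1)H(Z_v)$; see \cite{BS} and \cite[Eq.~(1)]{BGH}. Equivalently, $qI(Z_u;Z_v)\le2H(Z_v)$. If $Z$ is real and bounded, then $\Var\sum_{y\sim v}Z_y\le4(q-1)\Var Z_v$ \cite[Thm.~2.2]{BSV}. Under $\mu_{2t}$, a finite-range equivariant family is obtained from the initial spins by two such rules, one for each sublattice. Applying both rules at every vertex gives Eq.~(\ref{edge}), and applying one of them gives Eq.~(\ref{spectral}). Both inequalities pass to $\nu$. They extend to measurable families by approximating $\zeta_v$ with $\E[\zeta_v\mid X_v^r(0)]$, rounded in the binary case. Note that, by Eq.~(\ref{edge}), every $\Gamma$-invariant event has probability $0$ or $1$.

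\medskip\noindent
(H4) \emph{If $\nu$ belongs to a set from a fixed countable family of Borel sets of measures, then so does the law of $s(\tau)$ for arbitrarily large positive and negative even $\tau$.} This is Poincar\'e recurrence for $\Pi$. The family that we need consists of the conditions (\ref{recur}) below, with rational parameters, and their time reversals.

\medskip
We fix such a $\nu$. Only (H1)--(H4) will be used, so every result of this section also holds for the time-reversed history. We begin with three general tools.

\begin{lemma} \label{lem:expand}
Let $A$ be an invariant set of density $a$, and let $N_A(v)$ be the number of neighbours in $A$ of a vertex $v$ of the other sublattice.
\begin{enumerate}
\item[(i)] If $a\ge q^{-2/3}$, then $\PP(N_A(v)\le qa/2)\le q^{-3/4}$.
\item[(ii)] If $D\ge q^{1/4}$ and $a\le D/(10q)$, then $\PP(N_A(v)\ge D)\le q^{-1/5}a$.
\end{enumerate}
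\end{lemma}

\begin{proof}
Let $B$ be the set of vertices $v$ in question and $b$ its density. We may assume $a,b>0$. Put $z=\PP(u\in A\mid v\in B)$ for $u\sim v$, and let $\mathrm{kl}$ denote binary relative entropy. Eq.~(\ref{edge}) gives
\[
qb\,\mathrm{kl}(z\|a)\le2a\log(e/a)+2b\log(e/b).
\]
In (i), $z\le a/2$, so $\mathrm{kl}(z\|a)\ge a/8$. If $b>q^{-3/4}$, we get $q\le Cq^{3/4}\log q$, which is false.

In (ii), $z\ge D/q$, so $\mathrm{kl}(z\|a)\ge z\log(z/ea)\ge DL/q$, where $L=\log(D/eqa)>1$. If $b>q^{-1/5}a$, both logarithms on the right are at most $3L\log q$. Then $D\le6(q^{1/5}+1)\log q$, which is false.
\end{proof}

We shall twice use the Hellinger bound
\begin{equation}
\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\le D_{\rm KL}(P\|Q). \label{hellinger}
\end{equation}

\begin{lemma} \label{lem:star}
There is a constant $c_0\in(0,1)$, depending only on $K$, such that for all $t$ and $v$, both signs $\alpha$ and all even $n$ with $|n|\le\sqrt q$,
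\[
\frac{c_0}{\sqrt q}\le\PP\big(s_v(t)=\alpha,\ \phi_v(t)=n\big)\le\frac C{\sqrt q},
\qquad\PP\big(|\phi_v(t)|>q^{2/3}\big)\le\frac Cq .
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality, the bounds on $k_0$ and $k_1$ show that $\E s_v$ and $\E[s_y\mid s_v]$, for $y\sim v$, are at most $C/\sqrt q$ in absolute value. If the neighbours were independent given $s_v$, the claims would be standard binomial estimates. The true law has relative entropy $T_0(v)\le2K/q$ with respect to that law, so Eq.~(\ref{hellinger}) transfers the estimates.
\end{proof}

\begin{lemma} \label{lem:spread}
Let $G_t\subset V_t$, $t\in\mathbb Z$, be invariant sets with the following properties.
\begin{enumerate}
\item[(a)] For $v\in V_t$ and both signs $\alpha$, $\PP(v\in G_t,\ s_v(t)=\alpha)\ge c_0/(2\sqrt q)$.
\item[(b)] Almost surely, $v\in V_t$ belongs to $G_t$ whenever, for every $x\sim v$, the field $\phi_v(t-1)$ can be made zero, and also non-zero, by choosing the values of the spins in $G_{t-1}\setminus\{x\}$.
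\end{enumerate}
Then $G_t=V_t$ almost surely. The same holds if the history is replaced by the constant sequence $s(t)=s(0)$.
\end{lemma}

\begin{proof}
Suppose that $G_{t-1}$ contains each spin value with density at least $a\ge q^{-2/3}$. By Lemma~\ref{lem:expand}(i), outside an event of probability $2q^{-3/4}$, the vertex $v$ has more than $qa/2$ neighbours of each sign in $G_{t-1}$. It then belongs to $G_t$ if $|\phi_v(t)|\le qa/2$.

Take first $a=c_0/(2\sqrt q)$. Lemma~\ref{lem:star} shows that every $G_t$ contains each spin value with density at least $c_0^2/5$. Repeating the argument with this value of $a$ shows that the complement of $G_t$ has density $b_t\le3q^{-3/4}$.

By (b), a vertex outside $G_t$ has at least $q/2$ neighbours outside $G_{t-1}$. Lemma~\ref{lem:expand}(ii) gives $b_t\le q^{-1/5}b_{t-1}$. This holds for all $t\in\mathbb Z$, so $b_t=0$. The only consequence of Eq.~(\ref{rule}) that we used is $\phi_v(t)=\phi_v(t-1)$.
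\end{proof}

\subsection{Molecular chaos}

The information in the past light cone of $(v,t)$ is the $\sigma$-algebra
\[
\cP_t(v)=\sigma\big(s_w(\tau):\ \tau\le t-d(w,v)\big).
\]
It is the increasing limit of $\sigma(X_v^r(t-r))$ as $r\to\infty$. For $v\in V_t$ and $x\sim v$, let $\cQ_t(v\to x)$ be generated by all $\cP_t(w)$ with $w\notin U=U(v\to x)$. Since influence travels at most one edge per step, it is equally generated by
\begin{equation}
s_w(\tau)\quad\text{with}\quad
\begin{cases}\tau<t-d(w,v),&w\in U,\\ \tau<t+d(w,v),&w\notin U.\end{cases} \label{Qgen}
\end{equation}
All $\sigma$-algebras are completed by null sets.

\begin{proposition} \label{prop:chaos}
For $v\in V_t$ and $x\sim v$, the spin $s_v(t)$ has the same conditional law given $\cQ_t(v\to x)$ as given $\cP_t(x)$. In particular, the spins $s_v(t)$, $v\sim x$, are independent given $\cP_t(x)$.
\end{proposition}

\begin{proof}
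Work at time $t-r$ and write $X_w=X_w^r(t-r)$. For a finite subtree $S$ put
\[
\Delta(S)=\sum_{w\in S}H(X_w)-\sum_{\text{edges }ww'\text{ of }S}I(X_w;X_{w'})-H\big((X_w)_{w\in S}\big).
\]
Order $S$ so that each vertex $w$ after the first has exactly one earlier neighbour $w'$. By the chain rule, $\Delta(S)$ is the sum of the terms $I(X_w;\text{earlier variables}\mid X_{w'})$. Listing the vertices outside $U$ first, we get, for $n\ge1$,
\begin{equation}
I\big(X_v;\,(X_w)_{w\in B_n(x)\setminus U}\mid X_x\big)\le\Delta(B_n(x)). \label{cmi}
\end{equation}
Put $E_n=B_n(v)\cap B_n(x)$. We have $\Delta(B_0)=\Delta(E_1)=0$, and inclusion--exclusion gives
\begin{align*}
\Delta(B_{n+1}(w))&=q\Delta(E_{n+1})-(q-1)\Delta(B_n(w))+T_{r+n}(w)&&(n\ge0),\\
\Delta(E_{n+1})&=\Delta(B_n(v))+\Delta(B_n(x))-\Delta(E_n)+I_{r+n}&&(n\ge1).
\end{align*}
By (H2), the right side of Eq.~(\ref{cmi}) tends to zero as $r\to\infty$ with $n$ fixed. The spin $s_v(t)$ is a function of $X_v$. Letting $r\to\infty$ and then $n\to\infty$, martingale convergence gives $H(s_v(t)\mid\cP_t(x))=H(s_v(t)\mid\cQ_t(v\to x))$. This is the first claim. The second follows because the spins at time $t$ of the other neighbours of $x$ are $\cQ_t(v\to x)$-measurable.
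\end{proof}

This independence would be of no use if the light cone determined the spins. We next show that it does not. Recall that a sum of independent spins with total variance $\sigma^2$ takes no value with probability greater than $C/\sigma$. Indeed, its characteristic function at $z$ has modulus at most $\exp(-\frac12\sigma^2\sin^2z)$.

\begin{lemma} \label{lem:variance}
For $x\in V_{t+1}$ let $\sigma_t^2(x)=\sum_{v\sim x}\Var(s_v(t)\mid\cP_t(x))$. There is a constant $C_1$, depending only on $K$, such that
\[
\PP\big(\sigma_t^2(x)<q^{1/4}\big)\le\eta:=\frac{C_1}{\sqrt q\,\log q}.
\]
\end{lemma}

\begin{proof}
Define $\sigma^2_{t,r}(x)$ in the same way, but conditioning on $X_x^r(t-r)$. By martingale convergence it is enough to prove the bound for these quantities. We use induction on $r$, for all $t$ at once. For $r=0$ the proof of Lemma~\ref{lem:star} gives $\sigma_{t,0}^2\ge q/2$.

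Assume the bound for $r$, and take all balls at time $t-r-1$. For $v\sim x$, let $\pi_v$ be the probability, given $X_x^{r+1}$, that $v$ flips at step $t$. Then $\sigma^2_{t,r+1}(x)=4\sum_v\pi_v(1-\pi_v)$. Call $v$ \emph{noisy} if $\sigma^2_{t-1,r}(v)\ge q^{1/4}$. This event and the spin $s_x(t-1)$ are determined by $X_x^{r+1}$.

Let $y$ range over the neighbours of $v$ other than $x$. Compare the law of $(X_y^r)_y$ given $X_x^{r+1}$ with the product of the laws of the $X_y^r$ given $X_v^r$. By the chain rule, the mean relative entropy is at most $T_r(v)+I_{r+1}\le3K/q$. Each $s_y(t-1)$ is a function of $X_y^r$, so under the product law a noisy $v$ flips with probability at most $Cq^{-1/8}$. If nevertheless $\pi_v>1/2$, the conditional relative entropy is at least $c\log q$. Therefore
\begin{equation}
\PP(v\text{ is noisy and }\pi_v>1/2)\le\frac C{q\log q}. \label{predictable}
\end{equation}

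By Lemma~\ref{lem:star} and the induction hypothesis, the noisy vertices that flip at step $t$ have density at least $2c_0/\sqrt q-\eta\ge c_0/\sqrt q$. By Lemma~\ref{lem:expand}(i), $x$ has at least $c_0\sqrt q/2$ such neighbours, except with probability $q^{-3/4}$. Let $M$ be the number of neighbours of $x$ that flip and have $\pi_v\le1/2$. Eq.~(\ref{predictable}) and Markov's inequality now give
\[
\PP\big(M<c_0\sqrt q/4\big)\le\frac C{\sqrt q\,\log q}.
\]
If the $X_v^{r+1}$ were independent given $X_x^{r+1}$, then $M$ would be a sum of independent indicators with mean at most $\sigma^2_{t,r+1}(x)/2$. A Chernoff bound, Eq.~(\ref{hellinger}) and $T_{r+1}(x)\le2K/q$ thus yield
\[
\PP\big(M\ge c_0\sqrt q/4,\ \sigma^2_{t,r+1}(x)<q^{1/4}\big)\le C/q .
\]
The constants in the last two displays depend on neither $r$ nor $C_1$. Choosing $C_1$ large, and then $q$ large, closes the induction.
\end{proof}

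Let $w\in V_t$ and $\tau\le t-2$. The field $\phi_w(\tau)$ is $\cP_{t-1}(w)$-measurable, while $\phi_w(t)=\phi_w(t-1)$ is a sum of spins that are independent given $\cP_{t-1}(w)$. Lemmas~\ref{lem:star} and \ref{lem:variance} therefore give
\begin{equation}
\PP\big(|\phi_w(t)|\le2,\ |\phi_w(\tau)|\le2\big)\le\eta+Cq^{-1/8}q^{-1/2}\le2\eta. \label{twice}
\end{equation}

\begin{proposition} \label{prop:random}
For $v\in V_t$ and $x\sim v$, almost surely $0<\PP(s_v(t)=1\mid\cQ_t(v\to x))<1$.
\end{proposition}

\begin{proof}
Let $G_t$ be the set of $v\in V_t$ for which these inequalities hold for all $x\sim v$. For a child $y$ of $v$, Eq.~(\ref{Qgen}) gives
\[
\cP_{t-1}(v)\subset\cQ_t(v\to x)\subset\cQ_{t-1}(y\to v).
\]
By Proposition~\ref{prop:chaos}, the spins $s_y(t-1)$ of the children are therefore independent given $\cQ_t(v\to x)$, and each has its law given $\cQ_{t-1}(y\to v)$. The spins $s_v(t-1)$ and $s_x(t-1)$ are known under this conditioning. This proves condition (b) of Lemma~\ref{lem:spread}. It also shows that, almost surely, $v\in G_t$ if $v$ flips at step $t$ and $\sigma_{t-1}^2(v)\ge q^{1/4}$. Condition (a) then follows from Lemmas~\ref{lem:star} and \ref{lem:variance}.
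\end{proof}

\subsection{Changing a spin unnoticed}
\label{sec:free}

We now turn this uncertainty into a property of the distribution at a single time. For $u\sim x$ and $U=U(u\to x)$ put
\[
\cU=\sigma\big(s_w(t):w\in U\cup\{x\}\big),\qquad
\cV=\sigma\big(s_w(t):w\notin U\big),\qquad
\cY=\sigma\big(\PP(B\mid\cU):B\in\cV\big).
\]
Thus $\cY\subset\cU$ records what the half-tree knows about the rest of the system, including $s_x(t)$. The $\sigma$-algebras $\cU$ and $\cV$ are independent given $\cY$. We say that $u\to x$ is \emph{free at time $t$} on the event that $0<\PP(s_u(t)=1\mid\cY)<1$.

\begin{proposition} \label{prop:free}
Almost surely, every directed edge is free at every time.
\end{proposition}

The idea is to change $s_u(t)$ by resampling one spin far down its past light cone. We must choose that spin so that its conditional law can be read off, approximately, from the half-tree alone.

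\begin{proof}
By time reversal we may assume $u\in V_t$. The \emph{depth} of $w\in U$ is $|w|=d(w,u)$. Running the rule backward inside the half-tree shows that
\begin{equation}
s_w(\tau')\text{ is $\cU$-measurable if }w\in U\text{ and }t-|w|-2\le\tau'\le t. \label{known}
\end{equation}

\medskip\noindent\emph{Step 1: selecting a path.}
For $w\in U$ put $a_w=s_w(t-|w|)$ and $o_w=s_w(t-|w|-1)$, and put $o_x=s_x(t)$. These are the new and old spins along the light cone. If $w'$ is the parent of $w$, then
\[
a_w=-o_w\quad\Longleftrightarrow\quad o_{w'}+\sum_{y\text{ child of }w}a_y=0 .
\]
Fix a depth $j\ge1$, let $n_0=c_0\sqrt q/8$, and give the vertices independent uniform labels, independent of the history. All vertices of depth $j$ are declared \emph{open}. Working upward, let $y(w)$ be the open child of $w$ with the smallest label. The vertex $w$ is open if $y(w)$ exists and
\begin{itemize}
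\item $o_{w'}+\sum_{y\ne y(w)}a_y=\pm1$, where the sum is over all other children;
\item among the other open children, each value of $a_y$ occurs at least $n_0$ times.
\end{itemize}
If $u$ is open, put $w_0=u$, $w_{i+1}=y(w_i)$ and $L=w_j$. Probabilities and expectations involving this path are restricted to the event that $u$ is open. The construction has three properties.

First,
\begin{equation}
\PP\big(\phi_u(t)=0,\text{ and $u$ is not open for some choice of }x\big)\le2q^{-3/4}. \label{open}
\end{equation}
To see this, let $O_j=V_{t-j}$. For $i<j$ let $O_i$ consist of the vertices that flip at step $t-i$ and have at least $2n_0$ neighbours in $O_{i+1}$ with each spin value at time $t-i-1$. By Lemmas~\ref{lem:expand}(i) and \ref{lem:star} and induction, $O_i$ omits flipping vertices of density at most $2q^{-3/4}$, and contains each spin value at time $t-i$ with density at least $c_0/(2\sqrt q)$. A vertex of $O_i$ at depth $i$ is open, whatever the labels and the choice of $x$.

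Second, for $\ell$ of depth $j$ put $\tau=t-j$ and
\[
\cQ_\ell=\cQ_\tau(\ell\to\text{parent of }\ell),\qquad
\cG_\ell=\cQ_\ell\cap\cU,\qquad
W_\ell=\PP(L=\ell\mid\text{history}).
\]
Then $\sum_\ell W_\ell\le1$, and $\cV\subset\cQ_\ell$ by Eq.~(\ref{Qgen}). The event $L=\ell$ depends only on the labels, the old spins of depth at most $j$ together with $o_x$, and the new spins of depth at most $j$ \emph{off} the path from $u$ to $\ell$. Hence $W_\ell$ is $\cG_\ell$-measurable. On $\{W_\ell>0\}$, changing a new spin on the path changes that of its parent. There $s_u(t)=\pm a_\ell$, with a $\cG_\ell$-measurable sign.

Third, condition on the history and on the set of open vertices. This imposes separate constraints on the labels of each group of siblings. Whether a choice of $y(w)$ makes $w$ open depends only on $a_{y(w)}$. So the path is a Markov chain, and each step is uniform on a set of at least $n_0$ children.

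\medskip\noindent\emph{Step 2: the path avoids rare sets.}
For every invariant set $A\subset V_{t-i}$ of density $a$,
\begin{equation}
\PP(w_i\in A)\le(qa)^{1/10}. \label{ui}
\end{equation}
This is trivial if $i=0$ or $a\ge1/q$. Otherwise let $A'$ be the set of vertices with at least $q^{1/4}$ neighbours in $A$, and $A''$ the set of those with at least one. Their densities are at most $q^{-1/5}a$, by Lemma~\ref{lem:expand}(ii), and $qa$. By the third property and induction on $i$,
\[
\PP(w_i\in A)\le\PP(w_{i-1}\in A')+\frac{q^{1/4}}{n_0}\PP(w_{i-1}\in A'')
\le(qa)^{1/10}\big(q^{-1/50}+Cq^{-3/20}\big).
\]
This proves Eq.~(\ref{ui}).

There are also numbers $\varepsilon_N\to0$, independent of $j$, such that for any $N$ consecutive depths and any invariant sets $A_i\subset V_{t-i}$ of density at most $2\eta$,
\begin{equation}
\PP(w_i\in A_i\text{ at all these depths})\le\varepsilon_N. \label{exit}
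\end{equation}
Indeed, put $A_i^0=A_i$, and let $A_i^{n+1}$ consist of the vertices with at least $n_0/2$ neighbours in $A_{i+1}^n$. Since $2\eta\le n_0/(20q)$, Lemma~\ref{lem:expand}(ii) shows that $A_i^n$ has density at most $q^{-n/5}$. If $w_i\notin A_i^n$, then $w_{i+n}\notin A_{i+n}$ with conditional probability at least $2^{-n}$. For $N>n3^n$, apply this to $3^n$ successive stretches of $n$ steps. With Eq.~(\ref{ui}), the probability in Eq.~(\ref{exit}) is at most
\[
3^nq^{1/10-n/50}+(1-2^{-n})^{3^n}.
\]
For large $q$ this tends to zero as $n\to\infty$.

\medskip\noindent\emph{Step 3: the end of the path is screened from the rest of the tree.}
Fix $k,N\ge1$ with $j>kN+k$. For $\ell$ of depth $j$, let $w_0,\dots,w_j$ now denote the path from $u$ to $\ell$. Let $S_\ell$ be the event that for each $n=0,\dots,k-1$ there is an $i\in[nN,(n+1)N)$ such that
\begin{equation}
\sum_{y\text{ child of }w_i}s_y(t-i-2n-2)\ne\pm1. \label{block}
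\end{equation}
Open vertices $w_i$ with $i<j$ have $|\phi_{w_i}(t-i)|\le2$. So Eqs.~(\ref{twice}) and (\ref{exit}) give
\begin{equation}
\PP(S_L\text{ fails})\le k\varepsilon_N. \label{screen}
\end{equation}

Say that a subtree has \emph{lag} $n$ if its spins $s_w(\tau')$ with $t-|w|-2-2n\le\tau'\le t$ can be computed from $\cU$. By Eq.~(\ref{known}), all of $U$ has lag $0$. If the subtree rooted at $w_i$ has lag $n$, we can decide from $\cU$ whether Eq.~(\ref{block}) holds. If it does, then $w_i$ does not flip at step $t-i-2n-2$, whatever the spin of its parent. Its spin is then known two steps further back. Undoing one more update at its children, then at their children, and so on, shows that its subtree has lag $n+1$.

By induction on $n$, the event $S_\ell$ belongs to $\cU$, and on $S_\ell$ the subtree rooted at $w_{j-k}$ has lag $k$. By Eq.~(\ref{Qgen}), $S_\ell$ also belongs to $\cQ_\ell$. Let $\cQ_\ell^k$ be generated by those generators $s_w(\tau')$ of $\cQ_\ell$ in Eq.~(\ref{Qgen}) for which $d(w,\ell)\le k$ and $|\tau'-\tau|\le k$. On $S_\ell$ all these spins can be computed from $\cU$. Hence
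\begin{equation}
\one_{S_\ell}Z\text{ is $\cG_\ell$-measurable whenever $Z$ is $\cQ_\ell^k$-measurable.} \label{local}
\end{equation}

\medskip\noindent\emph{Step 4: resampling the end of the path.}
For an integer $R\ge1$ let $b_\ell=(s_\ell(\tau),\dots,s_\ell(\tau+R))$, and put
\[
\rho_\ell=\min_{\alpha=\pm1}\PP(s_\ell(\tau)=\alpha\mid\cQ_\ell),\qquad
e_\ell=\sum_b\big|\PP(b_\ell=b\mid\cQ_\ell)-\PP(b_\ell=b\mid\cQ^k_\ell)\big| .
\]
These quantities are defined for every time $\tau$ and every directed edge starting in $V_\tau$. Fix a rational $\varepsilon>0$. By Proposition~\ref{prop:random} and martingale convergence, there is a rational $\kappa>0$, and for every $R$ a $k$, such that at $\tau=0$
\begin{equation}
\PP(\rho_\ell<\kappa)<\varepsilon,\qquad\E e_\ell<1/R. \label{recur}
\end{equation}
Choose $N$ with $k\varepsilon_N<1/R$. By (H4), choose $\tau$ so that Eq.~(\ref{recur}) holds at time $\tau$ and $j=t-\tau>R+kN+k$. All parameters except $\varepsilon$ and $\kappa$ now depend on $R$. We apply Eq.~(\ref{ui}) to the sets of vertices at which $\rho_\ell<\kappa$, or $e_\ell>R^{-1/2}$, for at least one of the $q$ directions. With Eq.~(\ref{screen}) this gives, as $R\to\infty$,
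\begin{equation}
\PP(\rho_L<\kappa)\le(q^2\varepsilon)^{1/10},\qquad\E e_L\to0,\qquad\PP(S_L\text{ fails})\to0. \label{good}
\end{equation}

For $f,f'\in L^2(\cU)$ define
\[
\cE_R(f,f')=\sum_\ell\E\big[W_\ell\Cov(f,f'\mid\cG_\ell)\big].
\]
Since $W_\ell$ is $\cG_\ell$-measurable and $\sum_\ell W_\ell\le1$, we have $0\le\cE_R(f,f)\le\E f^2$. We claim that
\begin{equation}
\cE_R(f,f)\to0\quad\text{for all }f\in L^2(\cY). \label{dirichlet}
\end{equation}

Let $f$, with $|f|\le1$, depend only on $s_x(t)$ and the spins $s_w(t)$ with $|w|\le R$. We can compute $f$ by running the rule forward outside the subtree of $\ell$, with the spins of $\ell$ as boundary input. The inputs needed from $\ell$ are those in $b_\ell$. The other inputs are generators of $\cQ_\ell$ that are spins at time $t$, or spins $s_w(\tau')$ with $\tau+d(w,\ell)-2\le\tau'\le t$. They are $\cU$-measurable by Eq.~(\ref{known}) and $s_x(t-1)=s_x(t)$. Thus $f=F_\ell(b_\ell)$, where each $F_\ell(b)$ is $\cG_\ell$-measurable and bounded by $1$. By Eq.~(\ref{local}), the variable
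\[
\one_{S_\ell}\sum_bF_\ell(b)\,\PP(b_\ell=b\mid\cQ_\ell^k)
\]
is $\cG_\ell$-measurable. It differs from $\E[f\mid\cQ_\ell]$ by at most $e_\ell+1-\one_{S_\ell}$. Now let $Y=\PP(B\mid\cU)$ with $B\in\cV\subset\cQ_\ell$. Then
\begin{align*}
|\cE_R(Y,f)|&=\Big|\sum_\ell\E\big[W_\ell\one_B\big(f-\E[f\mid\cG_\ell]\big)\big]\Big|\\
&\le\sum_\ell\E\big[W_\ell\big|\E[f\mid\cQ_\ell]-\E[f\mid\cG_\ell]\big|\big]
\le2\E e_L+2\PP(S_L\text{ fails})\to0 .
\end{align*}
Functions of finitely many spins are dense in $L^2(\cU)$, so $\cE_R(Y,Y)\to0$. The functions $f$ with $\cE_R(f,f)\to0$ form a closed subspace. Its bounded elements form an algebra, because $\Var(ff')\le2\|f\|_\infty^2\Var f'+2\|f'\|_\infty^2\Var f$. The variables $Y$ generate $\cY$, so Eq.~(\ref{dirichlet}) follows.

Let $D$ be the event that $u\to x$ is not free. Then $f=\one_Ds_u(t)$ is $\cY$-measurable. Consider two samples that are independent given $\cG_\ell$, on $\{W_\ell>0\}$. If the first lies in $D$ and their values of $a_\ell$ differ, then their values of $f$ differ by at least $1$. Hence, on $\{W_\ell>0\}$,
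\[
2\Var(f\mid\cG_\ell)\ge\kappa\,\PP(D\mid\cG_\ell)\,\PP(\rho_\ell\ge\kappa\mid\cG_\ell)
\ge\kappa\big(\PP(D\mid\cG_\ell)-\PP(\rho_\ell<\kappa\mid\cG_\ell)\big).
\]
Multiply by $W_\ell$, take expectations and sum. Eqs.~(\ref{good}) and (\ref{dirichlet}) give
\[
\limsup_{R\to\infty}\PP(D,\ u\text{ is open})\le(q^2\varepsilon)^{1/10}.
\]
Sum over the $q$ choices of $x$, use Eq.~(\ref{open}), and let $\varepsilon\to0$. We obtain
\begin{equation}
\PP\big(\phi_u(t)=0,\text{ and $u\to x$ is not free for some }x\big)\le2q^{-3/4}. \label{seed}
\end{equation}

\medskip\noindent\emph{Step 5: from some edges to all edges.}
Let $G_t$ be the set of $u\in V_t$ such that $u\to x$ is free at time $t$ for all $x\sim u$. Condition (a) of Lemma~\ref{lem:spread} follows from Eq.~(\ref{seed}) and Lemma~\ref{lem:star}.

For (b), note that $x$ is not updated at step $t$, so $\cU$ and $\cV$ are also generated by the corresponding spins at time $t-1$. For each child $y$ of $u$, let $\cY_y$ be the $\sigma$-algebra $\cY$ of the edge $y\to u$ at time $t-1$. Let $\mathcal H\subset\cU$ be generated by $s_x(t)$ and all $\cY_y$. It contains the value of $s_u(t-1)$. Given $\mathcal H$ and $\cV$, the configurations of the half-trees $U(y\to u)$ at time $t-1$ are independent, each with its law given $\cY_y$. This conditional law is $\mathcal H$-measurable. Therefore $\cU$ and $\cV$ are independent given $\mathcal H$, and so $\cY\subset\mathcal H$.

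If the free children can make the field at $u$ both zero and non-zero, then both values of $s_u(t)$ have positive probability given $\mathcal H$. Almost surely the same is then true given $\cY$. This is (b), and Lemma~\ref{lem:spread} completes the proof.
\end{proof}

\section{The reversible approach towards the Gibbs distribution}
\label{sec:equilibrium}

\subsection{Invariance under energy-conserving changes}

\begin{proposition} \label{prop:flip}
For every vertex $x$, the measure $\nu$ is invariant under the map that flips $s_x$ when $\phi_x=0$.
\end{proposition}

\begin{proof}
Let $x\in V_{t+1}$. Fix signs $a,\alpha$ and two distinct neighbours $u,v$ of $x$. Restrict to the event that the other $q-2$ neighbouring spins sum to $-2\alpha$ at time $t$. Then $x$ flips at step $t+1$ exactly when $s_u=s_v=\alpha$.

Let $M^-$ and $M^+$ be the unnormalised laws of $(s_w(t))_{w\ne x}$ on the events $s_x(t)=a$ and $s_x(t+1)=a$, respectively. Split each into four parts $M^\pm_{ij}$, where $i=1$ if $s_u=\alpha$ and $i=0$ otherwise, and $j$ refers in the same way to $s_v$. Then
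\[
M^-_{ij}=M^+_{ij}\qquad\text{unless }i=j=1 .
\]

Write $\xi$ for the configuration on $U(u\to x)$. On $\{s_x(t)=a\}$, its conditional law given $\cY$ is a kernel $P(\xi,d\xi')$ that depends on $\xi$ only. By Proposition~\ref{prop:free} we may define
\[
R_u(\xi,d\xi')=\frac{\one\{\xi'_u=\alpha\}\,P(\xi,d\xi')}{P(\xi,\{\xi'_u=-\alpha\})},
\]
setting it to zero where the denominator vanishes. Since $\cU$ and $\cV$ are independent given $\cY$, we have $M^-_{0j}R_u=M^-_{1j}$ for $j=0,1$.

Step $t+1$ acts on $U(v\to x)$ by a bijection that fixes $s_v$ and involves no other spins. The same construction at time $t+1$ therefore gives a kernel $R_v$, acting only on $U(v\to x)$, with $M^+_{i0}R_v=M^+_{i1}$ for $i=0,1$. The two kernels act on disjoint half-trees, so they commute. Hence
\[
M^-_{11}=M^-_{01}R_u=M^+_{01}R_u=M^+_{00}R_vR_u=M^-_{00}R_uR_v=M^-_{10}R_v=M^+_{10}R_v=M^+_{11}.
\]
But $M^+_{11}$ is the law of the same spins on the event $s_x(t)=-a$. Every configuration with $\phi_x=0$ is covered by some choice of $u,v,\alpha$. So the law of $s(t)$ is invariant under the legal flip at $x$.

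It is then invariant under $\Phi_{t+1}$, which is a limit of finite products of such flips. Thus $s(t)$ has law $\nu$ for every $t$, and the claim holds on both sublattices.
\end{proof}

\begin{proposition} \label{prop:micro}
For $\nu$-almost every $s$, every configuration that differs from $s$ at finitely many sites and has the same energy can be reached from $s$ by finitely many legal flips. Consequently, for every finite set of sites, $\nu$ is invariant under the map that flips this set when doing so conserves the energy.
\end{proposition}

\begin{proof}
Call $v\to x$ \emph{mobile} if some finite sequence of legal flips in $U(v\to x)$ changes $s_v$. The vertices that are mobile in all directions include those with zero field, and they satisfy condition (b) of Lemma~\ref{lem:spread} for the constant sequence. Hence all directed edges are almost surely mobile. By Proposition~\ref{prop:flip}, the same holds almost surely in all configurations reachable from $s$. Fix such an $s$.

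A \emph{driven sequence} for $v\to x$ is a finite sequence of legal flips in $U(v\to x)$ and arbitrary flips of $x$. A state of $U(v\to x)\cup\{x\}$ is \emph{attainable} if a driven sequence leads to it from $s$. The flips of $x$ can be supplied by legal flips in the opposite half-tree, so every attainable state is the restriction of a reachable configuration. In particular, $v\to x$ is mobile in every attainable state. Driven sequences can be reversed, so any two attainable states are joined by one.

We first show that every finite modification of $s$ on $U(v\to x)\cup\{x\}$ is attainable. We use induction on the greatest distance from $x$ to a modified site, the case of distance $0$ being trivial. Begin by giving $s_v$ its target value. By induction, for each child $y$ there is a driven sequence for $y\to v$ from the present state to the target, and it flips $v$ an even number of times. To run it, first use mobility to make the other $q-2$ children sum to zero. Before each flip of $v$, set $s_x=-s_y$, which makes that flip legal. Afterwards undo the preparation of the other children. Treat each child in turn, and finally set $s_x$.

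Now let $s'$ be a finite modification of $s$ with the same energy. Fix an edge $u\sim v$, with half-trees $U\ni u$ and $U'\ni v$. By the above we can reach a configuration $s''$ that agrees with $s'$ on $U\cup\{v\}$. There is also a driven sequence on $U'\cup\{u\}$ from $s''$ to $s'$. Along it, the pair $(s_u,s_v)$ performs a closed walk on a cycle of four states. The energy of the edges in $U'\cup\{u\}$ changes only when $u$ flips, and it changes by $4$ for each full turn in one direction. The initial and final energies agree, so the walk has winding number zero.

Using mobility, choose states $\xi_n$, $n\in\mathbb Z$, of $U\cup\{v\}$ as follows. The state $\xi_0$ is given by $s''$. Consecutive states are related alternately by a flip of $v$ and by a legal sequence in $U$ that changes $s_u$. Lift the walk to $\mathbb Z$, and supply each required flip of $u$ by moving along this chain of states. All flips are now legal. The lifted walk returns to $0$, so $U$ is restored and we arrive at $s'$.

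For the last claim, the map in question is a bijection that agrees, on each of countably many measurable pieces, with a product of the measure-preserving maps of Proposition~\ref{prop:flip}.
\end{proof}

\subsection{Identifying the equilibrium state}
\label{sec:gibbs}

The passage from invariance on energy shells to a Gibbs measure is classical in spirit; compare \cite{AGL}. Here it follows from de Finetti's theorem.

\begin{proposition} \label{prop:gibbs}
The measure $\nu$ belongs to $\Eq(m)$.
\end{proposition}

\begin{proof}
Condition on the spins in $V_1$, and call $v\in V_0$ a \emph{unit site} if $|\phi_v|=2$. Unit sites have positive density by Lemma~\ref{lem:star}. Since invariant events are trivial, there are almost surely infinitely many. By Proposition~\ref{prop:micro}, the signs $s_v\phi_v/2$ at the unit sites are exchangeable, given all other spins. By de Finetti's theorem they are therefore independent and identically distributed, given the other spins and the limiting frequency $p$ of the value $1$. This frequency almost surely does not depend on the enumeration of the sites. It is thus $\Gamma$-invariant, and hence constant. Lemma~\ref{lem:star} gives $0<p<1$. Write $p/(1-p)=e^{4\beta}$.

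If $v\in V_0$ has $|\phi_v|=2n\ge4$, its flip can be compensated by flipping $n$ unit sites of the opposite alignment. By Proposition~\ref{prop:micro}, the odds for $s_v\phi_v>0$, given all other spins, are then $e^{4\beta n}$. If $\phi_v=0$, both values of $s_v$ are equally likely. So the conditional law of every spin in $V_0$ is proportional to $e^{\beta s_v\phi_v}$. The same holds on $V_1$ with some $\beta'$. The conditional law of two adjacent spins has cross ratio $e^{4\beta}=e^{4\beta'}$. Thus $\beta=\beta'$, and $\nu$ is a Gibbs measure.

By (H1), $\E[\phi_v\tanh\beta\phi_v]=qm^2\in[0,K]$. By Lemma~\ref{lem:star}, $|\phi_v|\ge\sqrt q/2$ with probability at least $c$. Hence $0\le\beta\le C/q$.

Conditioned on the tail $\sigma$-algebra, $\nu$ is an extremal Gibbs measure, and therefore a Markov chain \cite[Chs.~7 and 12]{Georgii}. Its edge marginals are proportional to $\exp(\beta s_us_v+\lambda_{u\to v}s_u+\lambda_{v\to u}s_v)$, where
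\[
\lambda_{v\to x}=\Lambda_v-g(\lambda_{x\to v}),\qquad\Lambda_v=\sum_{y\sim v}g(\lambda_{y\to v}).
\]
The fields $\Lambda_v$ are bounded and equivariant. Since $g$ is $\theta$-Lipschitz, we can solve the first equation on each edge to get $g(\lambda_{y\to v})=\Psi(\Lambda_y,\Lambda_v)$. Here $\Psi$ has Lipschitz constant at most $2\theta$ in its first argument and $2\theta^2$ in its second. Replace the second argument by its mean and use Eq.~(\ref{spectral}). For the standard deviations we obtain
\[
\sd(\Lambda_v)\le4\theta\sqrt q\,\sd(\Lambda_y)+2q\theta^2\sd(\Lambda_v),\qquad y\sim v .
\]
Since $\theta\le C/q$, both standard deviations vanish. So $\lambda_{v\to x}$ is a constant $\lambda_i$ for $v\in V_i$, and $\lambda_i=(q-1)g(\lambda_{1-i})$. As $g$ is non-decreasing, $\lambda_0=\lambda_1$. Hence $\nu=\nu_{\beta,\lambda_0}$, and its energy is fixed by (H1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
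We have proved Eq.~(\ref{goal}) for every limit $\Pi$. Suppose that $\mu_{2t}$ lay outside an open neighbourhood of $\Eq(m)$ for a set of times of positive upper density. Then some $\Pi$ would give positive mass to the closed complement of that neighbourhood, which is impossible. The conclusion extends to odd times, since $\Phi_1$ is continuous and preserves Gibbs measures. A diagonal argument over shrinking neighbourhoods gives $J$.
\end{proof}

\subsection{The apparent increase of entropy}

The exchange of limits found on the line in \cite{LO} now follows for the nonlinear dynamics.

\begin{corollary} \label{cor:entropy}
Let $q$ be even and sufficiently large, and let $0<m^2\le1/(q-1)$. The entropy estimates of $\mu_t$ satisfy
\[
\lim_{n\to\infty}\ \lim_{t\to\infty,\,t\in J}h_n(t)=\log2-\tfrac q2\iota(m^2)
\ >\ \log2-\iota(m)=\lim_{t\to\infty}\ \lim_{n\to\infty}h_n(t).
\]
Moreover, $\sum_nnk_n(t)\to\infty$ along $J$.
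\end{corollary}

\begin{proof}
Under $\nu_{\beta,0}$ the only non-zero correlation information is $k_1=\frac q2\iota(m^2)$. The two limits therefore follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:budget}. The inequality follows from $z^2/2\le\iota(z)\le z^2\log2$. For each fixed $n\ge1$, the sum $\sum_{i>n}k_i(t)$ converges along $J$ to the positive difference of the two limits. This gives the last claim.
\end{proof}

\subsection{Freezing at larger magnetisation}

The obstruction is the one familiar from bootstrap percolation on trees \cite{CLR}.

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
We may assume $m>0$. Take the largest family of directed edges $v\to x$ such that $s_v(0)=1$ and more than $q/2$ of the edges $y\to v$, $y\ne x$, belong to the family. By induction on time, the spins at the starting points of these edges never flip. The probability of belonging to the family is the limit of
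\[
r_0=1,\qquad r_{n+1}=\tfrac{1+m}2\Pr\big(\mathrm{Bin}(q-1,r_n)>q/2\big).
\]
If $r_n\ge1/2+m/4$, Hoeffding's inequality shows that the binomial probability is at least $1-e^{-qm^2/10}\ge1-q^{-10}$. So $r_n\ge1/2+m/4$ for all $n$. With probability at least $1-q^{-10}$, a given vertex therefore has more than $q/2$ neighbours that stay positive forever, and then it never flips.

Under any limit point of $\mu_t$, the law of a spin and its neighbours is thus within $q^{-8}$ of the initial law in total variation. Let $n$ be an even integer nearest to $qm$. Initially, each of the events $\phi_v=n$ and $\phi_v=n+2$ has probability of order $q^{-1/2}$, and on each the spin $s_v$ has mean $m$. For a Gibbs measure, both $\tanh\beta n$ and $\tanh\beta(n+2)$ would then lie within $q^{-7}$ of $m$. The first condition forces $m/2\le\beta n\le1$. But then the two values differ by at least a constant times $m/q$, a contradiction.
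\end{proof}

\section{Discussion}
\label{sec:discussion}

On the line, the flow of correlation information describes a relaxation that is already known from the exact solution. On a tree of large degree, its conservation is the starting point of the proof. A finite amount of information cannot occupy all distances at most times, and this gives the independence in Proposition~\ref{prop:chaos}. Its smallness keeps the incoming spins uncertain. Boltzmann assumed molecular chaos in one direction of time. In the late-time states considered here it holds in both, and Proposition~\ref{prop:flip} uses both to reach equilibrium. By Corollary~\ref{cor:entropy}, the entropy gained is exactly the correlation information that has left every finite distance.

The result has several limitations. The degree must be large, and the threshold $q_0$ given by the proof is enormous; the case $q=4$ is not covered. We obtain no rate of convergence, and we do not exclude exceptional times of density zero. Such times do occur for the XOR automaton \cite{Miyamoto,Lind}. The mean correlation length diverges along $J$, but we do not show that it grows linearly, as it does on the line. For $m^2>1/(q-1)$ we expect a magnetised phase to be selected, but Theorem~\ref{thm:main} does not decide between the three candidates.

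Finally, the proof uses the geometry of the tree in two ways: small sets have many neighbours, and the half-trees at a vertex are joined only through that vertex. The square lattice has neither property, so the original conjecture for Q2R will require further ideas.

\end{document}
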